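# Speed-Up and Iteration Counts of the Extended CQ Algorithm for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the extended CQ algorithm with farthest-set selection can become fast again after it has been slow. Consider a consistent problem in $\mathbb R^n$ and a step size $0<\gamma<2/L$. We prove that if one reduction of the residual by a suitable fixed factor takes $N$ iterations, then every later one takes at least $K^{-n}N-1$. The factor and the constant $K$ depend only on $\gamma L$. An example with $n$ half-spaces shows that a speed-up exponential in $n$ does occur. We then determine all iteration counts that are possible in finite dimension. Up to constant factors in the count and in the tolerance $\varepsilon$, and an additive term $\log(1/\varepsilon)$, they are exactly the increasing convex functions of $\log(1/\varepsilon)$ whose square root is integrable in $\varepsilon$ near zero.

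**Key words:** *multiple-sets split feasibility problem, extended CQ algorithm, selection technique, iteration count, finite termination*

**Mathematics Subject Classification:** *47J25, 65K05, 90C25*

## 1 Introduction

Let $C_1,\dots,C_s\subset\mathbb R^n$ and $Q_1,\dots,Q_t\subset\mathbb R^m$ be closed convex sets, and let $A\in\mathbb R^{m\times n}$ be nonzero. The multiple-sets split feasibility problem (MSFP) asks for a point of

$$S=\Big\{x\in\bigcap_{i=1}^sC_i \;:\; Ax\in\bigcap_{j=1}^tQ_j\Big\}.\tag{1.1}$$

The case $s=t=1$ goes back to Censor and Elfving [8], and its standard solver is the CQ algorithm of Byrne [7]. We always assume $S\ne\emptyset$, and we write $L=\|A\|^2$.

For general $s$ and $t$, Censor *et al.* [9] used the merit function

$$q(x)=\frac12\sum_{i=1}^s\alpha_i\operatorname{dist}(x,C_i)^2+\frac12\sum_{j=1}^t\beta_j\operatorname{dist}(Ax,Q_j)^2\tag{1.2}$$

with positive weights. Its gradient is Lipschitz continuous with constant $L_0=\sum_i\alpha_i+L\sum_j\beta_j$. Without an auxiliary constraint, their simultaneous method reads

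$$x_{k+1}=x_k-\gamma\nabla q(x_k).\tag{1.3}$$

Yao *et al.* [18] proposed to keep only a set $C_{i_k}$ farthest from $x_k$ and a set $Q_{j_k}$ farthest from $Ax_k$. Gao, Li and Zhou [12] applied one CQ step to this pair, which gives the extended CQ algorithm

$$x_{k+1}=P_{C_{i_k}}\big(x_k-\gamma A^T(I-P_{Q_{j_k}})Ax_k\big).\tag{1.4}$$

Their motivation was the loss of speed that the earlier methods show on approaching a solution. This suggests a question: *once a run of (1.4) has slowed down, can the selection technique make it fast again, and by how much?*

We measure progress by the residual

$$r(x)=\max\Big\{\max_i\operatorname{dist}(x,C_i),\;L^{-1/2}\max_j\operatorname{dist}(Ax,Q_j)\Big\},\qquad r_k=r(x_k).\tag{1.5}$$

On each instance, $r$ is comparable to $\sqrt q$. For a constant $D$ depending only on $\gamma L$ (it is $8\sqrt2$ when $\gamma L=1$), we put

$$T(\varepsilon)=\min\{k:r_k\le\varepsilon\},\qquad N(\varepsilon)=T(\varepsilon/D)-T(\varepsilon).\tag{1.6}$$

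Thus $T$ is the iteration count, and $N(\varepsilon)$ is the cost of tightening the tolerance from $\varepsilon$ to $\varepsilon/D$.

In this paper, we prove the following for $0<\gamma<2/L$ and any tie-breaking rule, with no rank or regularity assumption.

1. For $0<\delta\le\varepsilon$ we have $N(\varepsilon)\le K^n(1+N(\delta))$, where $K$ depends only on $\gamma L$ (Theorem 3.3). In particular, a run can reach $S$ in finitely many steps only if $\operatorname{dist}(x_0,S)\le K^nr(x_0)$.

2. Exponential dependence on $n$ is unavoidable. For $n\ge19$, a run on $n$ half-spaces can need more than $(4/3)^{n-13}$ iterations to halve its initial residual and still terminate finitely (Theorem 4.1). For (1.3) with $\gamma\le1/L_0$, in contrast, the relative decrease of $q$ per step can at most double, in any dimension (Proposition 4.2).

3. We have $\int_0^\infty\sqrt{T(\varepsilon)}\,d\varepsilon\le c\operatorname{dist}(x_0,S)$, where $c$ depends only on $n$ and $\gamma L$ (Theorem 3.5). Up to constants and an additive $\log(1/\varepsilon)$, items 1 and 3 are the only restrictions on $T$ (Theorem 3.6).

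Scheme (1.4) contains the relaxation method of Agmon [1] and Motzkin and Schoenberg [14], and more generally remotest-set projections. The theory of these methods gives convergence, square-summable residuals, linear rates under error bounds, and sufficient conditions for finite termination; see [3, 13] and, for recent convergence results, [10]. We know of no earlier result that bounds the later speed of such a run by its earlier speed.

The closest work concerns methods without selection. Siegel and Wojtowytsch [17] characterized the decay of the objective along convex gradient flows in finite dimension by convexity in time and a square-root integrability condition. Convexity of the corresponding curve for gradient descent is studied in [2]. The argument of [17] needs a monotone slope and a trajectory of finite length. Neither is available for (1.4), whose residual can increase and whose trajectory has infinite length already for two tangent discs.

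We borrow two tools. One is the length bound for self-contracted curves [11], applied to several algorithms without selection in [6]. The other is comparison with convex combinations of iterates, familiar from last-iterate analysis [16, 19]. A related effect of fixed dimension on the last iterate of the subgradient method appears in [5].

Section 2 states the algorithm and its basic inequality. Section 3 proves the restrictions on the iteration count, and Section 4 gives the examples showing that they are sharp. Section 5 concludes.

## 2 The Extended CQ Algorithm

We first recall two facts. The metric projection onto $\Omega$ is denoted by $P_\Omega$.

**Lemma 2.1.** *Let $\Omega$ be nonempty, closed and convex, and let $v=y-P_\Omega y$. Then $\langle v,P_\Omega y-z\rangle\ge-\|v\|\operatorname{dist}(z,\Omega)$ for every $z$.*

*Proof.* Combine $\langle v,P_\Omega y-P_\Omega z\rangle\ge0$ with the Cauchy–Schwarz inequality. □

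A sequence $\{v_p\}$ is *self-contracted* if $\|v_{p'}-v_{p''}\|\le\|v_p-v_{p''}\|$ whenever $p\le p'\le p''$.

**Lemma 2.2.** *There is a constant $\Lambda_n$ such that every bounded self-contracted sequence in $\mathbb R^n$ satisfies $\sum_p\|v_{p+1}-v_p\|\le\Lambda_n\operatorname{diam}\{v_p\}$.*

*Proof.* See [11, Theorem 3.3], and [6, Section 2] for the form with sequences. □

We run the algorithm of [12] without its stopping test, so that one run serves for all tolerances.

> **Algorithm 1** (Extended CQ algorithm)
>
> **Initialization.** Choose $x_0\in\mathbb R^n$ and $0<\gamma<2/L$. Set $k=0$.
>
> **Step 1.** Choose any $i_k$ maximizing $\operatorname{dist}(x_k,C_i)$ and any $j_k$ maximizing $\operatorname{dist}(Ax_k,Q_j)$.
>
> **Step 2.** Compute $x_{k+1}$ by (1.4), increase $k$ by one, and return to Step 1.

The residual $r$ is convex and 1-Lipschitz, and its zero set is $S$. We fix the constants

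$$\theta=\gamma L,\quad a=\frac{2-\theta}{4}\min\{1,\theta\}^2,\quad b=\frac4{2-\theta},\quad M=\sqrt{2b/a},\quad D=2M.$$

Note that $b\ge2$ and $M\ge4$.

**Lemma 2.3.** *For all $k$ and all $z\in\mathbb R^n$,*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-a\,r_k^2+b\,r(z)^2,\tag{2.1}$$

$$\|x_{k+1}-x_k\|\le5r_k.\tag{2.2}$$

*Proof.* Replacing $A,Q_j,\gamma$ by $A/\sqrt L,\ Q_j/\sqrt L,\ \theta$ changes neither the iterates nor $r$. So we may assume $L=1$. Put

$$u=(I-P_{Q_{j_k}})Ax_k,\quad w=x_k-\theta A^Tu,\quad v=w-x_{k+1},\quad \sigma=\theta\|u\|+\|v\|.$$

Lemma 2.1, applied to $Q_{j_k}$ and to $C_{i_k}$, gives

$$\|w-z\|^2\le\|x_k-z\|^2-\theta(2-\theta)\|u\|^2+2\theta\|u\|r(z),$$

$$\|x_{k+1}-z\|^2\le\|w-z\|^2-\|v\|^2+2\|v\|r(z).$$

By the Cauchy–Schwarz inequality, $\sigma^2\le\frac2{2-\theta}\big(\theta(2-\theta)\|u\|^2+\|v\|^2\big)$. Hence

$$\|x_{k+1}-z\|^2-\|x_k-z\|^2\le-\frac{2-\theta}2\sigma^2+2\sigma r(z)\le-\frac{2-\theta}4\sigma^2+b\,r(z)^2.$$

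We have $\operatorname{dist}(x_k,C_{i_k})\le\|x_{k+1}-x_k\|\le\sigma$ and $\theta\|u\|\le\sigma$. The selection rule therefore yields $\sigma\ge\min\{1,\theta\}r_k$, which proves (2.1). Finally, $\|v\|=\operatorname{dist}(w,C_{i_k})\le(1+\theta)r_k$, so $\sigma\le5r_k$. □

We shall use (2.1) in two forms. The choice of $M$ gives

$$r(z)\le r_k/M\quad\Longrightarrow\quad\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\frac a2r_k^2.\tag{2.3}$$

Summing (2.1) with $z=x_k$ gives

$$\|x_l-x_k\|^2\le b\,(l-k)\,r_k^2\qquad(l\ge k).\tag{2.4}$$

For $z\in S$, inequality (2.1) shows that $\|x_k-z\|$ is nonincreasing and that $\sum r_k^2<\infty$. All cluster points therefore lie in $S$, and $x_k$ converges to some $x^*\in S$. In particular, $T(\varepsilon)$ is finite for every $\varepsilon>0$.

## 3 Analysis of the Iteration Count

The main idea is that each substantial gain in speed produces a direction that makes an almost right or obtuse angle with those produced much earlier. The first lemma limits the number of such directions. It is a variant of Rankin's bound [15] of $2n$ on the number of pairwise non-acute unit vectors.

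**Lemma 3.1.** *Let $u_0,\dots,u_J\in\mathbb R^n$ be unit vectors with $\sum_{p'}\max\{\langle u_p,u_{p'}\rangle,0\}\le R$ for every $p$. Then $J+1\le2Rn$.*

*Proof.* Split the Gram matrix entrywise into positive and negative parts, $G=G^+-G^-$. The row sums give $\|G^+\|\le R$. For a vector $y$, let $|y|$ be its entrywise absolute value. Since $|y|^TG|y|\ge0$,

$$y^TGy\le|y|^T(G^++G^-)|y|\le2|y|^TG^+|y|\le2R\|y\|^2.$$

Now use $\operatorname{tr}G=J+1$ and $\operatorname{rank}G\le n$. □

The next lemma is the core of the paper. It says that the ratio of distance to residual cannot fall for good by more than an exponential factor.

**Lemma 3.2.** *There is $K_0\ge1$, depending only on $\theta$, with the following property. Let $k_0<F$ and $\eta>0$. Suppose that $r_k\ge\eta$ for $k_0\le k<F$, and that $r(z)\le\eta/(2M)$. Then*

$$\frac{\|x_{k_0}-z\|}{r_{k_0}}\le K_0^n\Big(1+\frac{\|x_F-z\|}{\eta}\Big).$$

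*Proof.* Translate so that $z=0$. Write $d_k=\|x_k\|$, $\kappa_k=d_k/r_k$ for $k_0\le k<F$, and $\kappa_*=1+d_F/\eta$. By (2.3),

$$d_{k+1}^2\le d_k^2-\frac a2r_k^2\qquad(k_0\le k<F).\tag{3.1}$$

Put

$$B=24M,\quad\lambda=\Big(1-\frac1{4B^2}\Big)^{1/2},\quad R=1+\frac4{1-\lambda},\quad K_0=10B^{2R}.$$

We may assume $\kappa_{k_0}\ge10\kappa_*$. Let $\Theta_p=B^{-p}\kappa_{k_0}$, and let $J$ be the largest integer with $\Theta_J\ge10\kappa_*$. For $0\le p\le J$, let $m_p$ be the **last** index in $[k_0,F)$ with $\kappa_{m_p}\ge\Theta_p$. Then $m_0\le\dots\le m_J$.

*Step 1. We have*

$$d_F\le d_{m_p}/10,\qquad\kappa_h\le12\Theta_p\quad(m_p\le h<F).\tag{3.2}$$

Let $k=m_p$. First, $d_F\le\kappa_*\eta\le\kappa_*r_k\le d_k/10$. For $h>k$, the second bound holds by the definition of $m_p$. For $h=k$, we use $\kappa_k\ge10$ and (2.2), which give $d_{k+1}\ge d_k/2>d_F$ and $r_{k+1}\le6r_k$. Thus $k+1<F$ and $\kappa_k\le12\kappa_{k+1}<12\Theta_p$.

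*Step 2. For $p<J$ we have $d_{m_{p+1}}\le\lambda d_{m_p}$.*

Let $k=m_p$ and $l=m_{p+1}$. Since $\lambda>1/2$, we may assume $d_l>d_k/2$. For $k\le h<l$, (3.2) gives $r_h\ge d_k/(24\Theta_p)\ge r_k/24$. By (2.4) and (3.1),

$$\|x_l-x_k\|^2\le576\,b\sum_{h=k}^{l-1}r_h^2\le B^2(d_k^2-d_l^2).\tag{3.3}$$

Let $l'$ be the first index after $l$ with $d_{l'}\le d_k/2$. By (3.2), $l'\le F$, and for $l\le h<l'$,

$$r_h\ge\frac{d_k}{24\Theta_{p+1}}\ge\frac B{24}r_k=Mr_k.$$

So (2.3) applies to these steps with comparison point $x_k$, and

$$d_k/2\le\|x_{l'}-x_k\|\le\|x_l-x_k\|.$$

Together with (3.3), this gives $d_l^2\le\lambda^2d_k^2$.

*Step 3. For $p<p'\le J$ we have*

$$\langle x_{m_{p'}}-x_F,\;x_{m_p}\rangle\le\lambda^{p'-p-1}d_{m_p}d_{m_{p'}}.\tag{3.4}$$

Fix $h$ with $m_{p'}\le h<F$, and let $\tau=\min\{1,\ r_h/(2Mr_{m_p})\}$. Convexity gives

$$r(\tau x_{m_p})\le\tau r_{m_p}+r(0)\le r_h/M.$$

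By (2.3), $\|x_{h+1}-\tau x_{m_p}\|\le\|x_h-\tau x_{m_p}\|$. Expanding the squares,

$$\langle x_h-x_{h+1},x_{m_p}\rangle\le\frac{d_h^2-d_{h+1}^2}{2\tau}\le\frac{d_h}{\tau}(d_h-d_{h+1}).$$

By Steps 1 and 2,

$$\frac{d_h}{\tau d_{m_p}}=\max\Big\{\frac{d_h}{d_{m_p}},\;2M\frac{\kappa_h}{\kappa_{m_p}}\Big\}\le\max\{\lambda^{p'-p},B^{1-(p'-p)}\}\le\lambda^{p'-p-1}.$$

Since $d_h-d_{h+1}\ge0$, summing over $h$ proves (3.4).

*Step 4. Counting directions.*

Let $w_p=x_{m_p}-x_F$. By (3.2), $0.9\,d_{m_p}\le\|w_p\|\le1.1\,d_{m_p}$. For $p<p'$ we also have $d_F\le d_{m_{p'}}/10\le\lambda^{p'-p}d_{m_p}/10$. Hence (3.4) yields

$$\langle w_{p'},w_p\rangle\le1.11\,\lambda^{p'-p-1}d_{m_p}d_{m_{p'}}\le2\lambda^{p'-p-1}\|w_p\|\|w_{p'}\|.$$

The vectors $w_p/\|w_p\|$ thus satisfy the hypothesis of Lemma 3.1, so $J+1\le2Rn$. By the maximality of $J$, $\kappa_{k_0}<10\kappa_*B^{J+1}\le K_0^n\kappa_*$. □

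We can now bound the speed-up.

**Theorem 3.3.** *There is a constant $K$, depending only on $\gamma L\in(0,2)$, such that every run of Algorithm 1 on a consistent MSFP in $\mathbb R^n$ satisfies*

$$N(\varepsilon)\le K^n\big(1+N(\delta)\big)\qquad\text{for all }0<\delta\le\varepsilon.$$

*Proof.* Let $F=T(\delta)$ and $z_\delta=x_{T(\delta/D)}$. By (2.4), $\|x_F-z_\delta\|\le\delta\sqrt{bN(\delta)}$. Lemma 3.2 with $\eta=\delta$ gives

$$\|x_k-z_\delta\|\le K_0^n\big(1+\sqrt{bN(\delta)}\big)\,r_k\qquad(k<T(\delta)).\tag{3.5}$$

Now let $k=T(\varepsilon)$ and $l=\min\{T(\varepsilon/D),T(\delta)\}\ge k$. For $k\le h<l$ we have $r_h>\max\{\varepsilon/D,\delta\}$, so (2.3) applies with $z=z_\delta$. If $l>k$, summing (2.3) and using (3.5) gives

$$\frac a2(l-k)\frac{\varepsilon^2}{D^2}\le\|x_k-z_\delta\|^2\le2bK_0^{2n}\big(1+N(\delta)\big)\varepsilon^2.$$

Since $4b/a=D^2/2$, we obtain $l-k\le\frac12D^4K_0^{2n}(1+N(\delta))$, and this is trivial if $l=k$. Moreover $T(\varepsilon/D)-l\le N(\delta)$, because $T(\varepsilon/D)\le T(\delta/D)$. Adding the two bounds proves the theorem with $K=D^4K_0^2$. □

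Thus a run that is fast at arbitrarily small tolerances has been fast, and has obeyed an error bound, from its first step.

**Corollary 3.4.** *Suppose that $N_\infty=\liminf_{\delta\to0}N(\delta)$ is finite. Then, for all $\varepsilon>0$ and $k\ge0$,*

$$N(\varepsilon)\le K^n(1+N_\infty),\qquad\|x_k-x^*\|\le K^n\sqrt{1+N_\infty}\;r_k.$$

*If the run reaches $S$ in finitely many steps, or more generally if $r_k^{1/k}\to0$, then $N_\infty=0$.*

*Proof.* The first bound follows from Theorem 3.3. If $r_k=0$, then $x_k=x^*$ by (2.4). Otherwise $k<T(\delta)$ for small $\delta$, and we let $\delta\to0$ in (3.5) along a sequence with $N(\delta)=N_\infty$. Since $z_\delta\to x^*$ and $\sqrt{1+b}\le D^4$, the second bound follows.

Finally, if $N_\infty\ge1$, there is $p_0$ with $T(D^{-p})\ge p-p_0$ for all $p\ge0$. Then $r_k>D^{-k-p_0-1}$ for all $k$, so $r_k^{1/k}\not\to0$. □

The second restriction on $T$ comes from the points returned at successive tolerances.

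**Theorem 3.5.** *Every run of Algorithm 1 on a consistent MSFP in $\mathbb R^n$ satisfies*

$$\int_0^\infty\sqrt{T(\varepsilon)}\,d\varepsilon\le4D\sqrt{2/a}\;\Lambda_n\operatorname{dist}(x_0,S).$$

*Proof.* Assume $r_0>0$, and let $\varepsilon_p=r_0D^{-p}$ and $v_p=x_{T(\varepsilon_p)}$. If $p'\ge p+2$ and $h<T(\varepsilon_{p+1})$, then $r(v_{p'})\le r_h/M$. Summing (2.3),

$$\|v_{p+1}-v_{p'}\|^2\le\|v_p-v_{p'}\|^2-\frac a2N(\varepsilon_p)\varepsilon_{p+1}^2.\tag{3.6}$$

The inequality $\|v_{p+1}-v_{p'}\|\le\|v_p-v_{p'}\|$ also holds trivially for $p'=p+1$. Hence $\{v_p\}$ is self-contracted. It lies in the ball of radius $\operatorname{dist}(x_0,S)$ about $P_Sx_0$. By (3.6) with $p'=p+2$ and Lemma 2.2,

$$\sum_p\varepsilon_p\sqrt{N(\varepsilon_p)}\le D\sqrt{2/a}\sum_p\|v_p-v_{p+2}\|\le4D\sqrt{2/a}\;\Lambda_n\operatorname{dist}(x_0,S).$$

It remains to integrate the inequality $\sqrt{T(\varepsilon)}\le\sum_{p:\,\varepsilon_p>\varepsilon}\sqrt{N(\varepsilon_p)}$. □

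Call $\Phi:(0,1]\to[0,\infty)$ *admissible* if $u\mapsto\Phi(2^{-u})$ is convex and strictly increasing, and $\int_0^1\sqrt{\Phi(\varepsilon)}\,d\varepsilon<\infty$. Write $f\simeq g$ if, for some $c\ge1$ and all small $\varepsilon$, we have $f(\varepsilon)\le c\,g(\varepsilon/c)$ and $g(\varepsilon)\le c\,f(\varepsilon/c)$.

**Theorem 3.6.** *Fix $\gamma L\in(0,2)$.*

(1) *For every run of Algorithm 1 on a consistent finite-dimensional MSFP, there is an admissible $\Phi$ with $T(\varepsilon)+\log(1/\varepsilon)\simeq\Phi(\varepsilon)$.*

(2) *For every admissible $\Phi$, there is a run on a consistent MSFP in $\mathbb R^2$ with $T(\varepsilon)\simeq T(\varepsilon)+\log(1/\varepsilon)\simeq\Phi(\varepsilon)$.*

*Proof.* Let $\psi_p=1+\max_{0\le p'\le p}N(D^{-p'})$. This sequence is nondecreasing, and Theorem 3.3 gives

$$1+N(D^{-p})\le\psi_p\le2K^n\big(1+N(D^{-p})\big).$$

Put $\Phi(D^{-p})=\psi_0+\dots+\psi_{p-1}$ and interpolate linearly in $\log(1/\varepsilon)$. Then $\Phi$ is convex and strictly increasing in $\log(1/\varepsilon)$, and $\Phi(D^{-p})$ is within constant factors of $p+T(D^{-p})-T(1)$. By monotonicity, $\Phi\simeq T+\log(1/\varepsilon)$. Theorem 3.5 gives the integrability of $\sqrt\Phi$, which proves (1). Part (2) is proved in Section 4.2. □

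For example, $T(\varepsilon)\simeq\varepsilon^{-2}\log^{-\alpha}(1/\varepsilon)$ is possible exactly when $\alpha>2$. Square-summability of the residuals excludes only $\alpha\le1$.

Both restrictions depend on finite dimension. In $\ell^2$, take all the coordinate half-spaces as the sets $C_i$. Any strictly decreasing positive square-summable sequence, used as $x_0$, is then its own residual sequence.

## 4 Examples

Both examples are exact constructions with $A=I$, and both work for every $\gamma\in(0,2)$.

### 4.1 Example 1

Take $t=1$ and $Q_1=\mathbb R^n$. Algorithm 1 then projects onto the farthest $C_i$.

**Theorem 4.1.** *For every $n\ge19$, there are $n$ half-spaces $C_i\subset\mathbb R^n$ and a point $x_0$ such that the run reaches $S$ in finitely many steps, with no ties before it does so, and*

$$N(r_0)\ge T(r_0/2)>(4/3)^{n-13},\qquad\|x_0-x^*\|\ge4\,(4/3)^{(n-18)/2}\,r_0.$$

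*Hence the factors $K^n$ in Theorem 3.3 and Corollary 3.4 cannot be replaced by subexponential ones.*

*Proof.* A *configuration of ratio $\kappa$* in $\mathbb R^n$ consists of $n$ half-spaces with $0$ on their boundaries and a point $x_0$ such that:

- $r_0=1$ and $\|x_0\|=\kappa$;
- the run reaches $0$ in finitely many steps, with no earlier ties;
- $\|x_k\|\le\kappa r_k$ for all $k$.

For $n=17$ and $n=18$, take the half-spaces $\{x:x^{(i)}\le0\}$ and $x_0=(1,\mu,\dots,\mu^{n-1})$ with $\mu<1$ close to $1$. The run sets the coordinates to zero in order, so this is a configuration with $\kappa\ge4$.

Given a configuration of ratio $\kappa\ge4$ in $\mathbb R^n$, we build one of ratio $\kappa'>\frac43\kappa$ in $\mathbb R^{n+2}$ by placing a slow phase in front of it. Extend the old half-spaces as cylinders, and let $f,g$ be the two new coordinate vectors. Put

$$e=x_0/\kappa,\quad u=(e+f)/\sqrt2,\quad v=(e-f)/\sqrt2,\quad\ell=\kappa/\sqrt2.$$

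Choose $\beta\in(0,1)$ with $\beta+\beta^2/\kappa^2>1$. Define an acute angle $\omega$ by $\sin\omega=\beta/\ell$, and let $c=\cos\omega$. Then

$$\sin^2\omega<2/\kappa^2,\qquad\beta>15/16,\qquad0.9<c\le\frac{1+c^2}2<\beta.\tag{4.1}$$

Add the half-spaces

$$H=\{X:\langle g,X\rangle\le0\},\qquad H'=\{X:\langle u\sin\omega-cg,\,X\rangle\le0\}.$$

For $\tau\ge1$ and $y\ge0$, consider $X(\tau,y)=\ell(\tau u+v)+yg$. Its component in $\mathbb R^n$ is $\frac{\tau+1}2x_0$. Its distances to $H$, to $H'$ and to the farthest old set are therefore

$$y,\qquad\max\{\beta\tau-cy,0\},\qquad\frac{\tau+1}2.\tag{4.2}$$

Let $\tau_p=c^{-2p}$, $Y_p=X(\tau_p,0)$ and $Z_p=X(\tau_p,\beta\tau_p/c)$. Direct substitution gives

$$P_{H'}Y_{p+1}=Z_p,\qquad P_HZ_p=Y_p,\qquad Y_0=x_0.$$

Choose $\bar p$ with $\tau_{\bar p}\ge17$, and start at $X_0=X(\tau_{\bar p},0.53\,\tau_{\bar p})$. We identify the farthest set at each point, using (4.1) and (4.2).

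- At $X_0$ it is $H$, because $\beta-0.53c<0.53$ and $(1+1/17)/2<0.53$. The next iterate is $Y_{\bar p}$.
- At $Y_p$ with $p\ge1$ it is $H'$, because $\beta\tau_p>\frac{1+c^2}2\tau_p\ge\frac{\tau_p+1}2$.
- At $Z_p$ it is $H$, because $Z_p\in H'$ and $\beta\tau_p/c>\tau_p\ge\frac{\tau_p+1}2$.
- At a nonzero old iterate $x_k$ it is the same set as before, because $x_k\in H$ and $\operatorname{dist}(x_k,H')\le\beta\|x_k\|/\kappa\le\beta r_k<r_k$.

So the new run is $X_0,Y_{\bar p},Z_{\bar p-1},Y_{\bar p-1},\dots,Z_0,Y_0=x_0$, followed by the old run. Its initial ratio is

$$\kappa'=\frac{\|X_0\|}{0.53\,\tau_{\bar p}}\ge\frac{\ell}{0.53}>\frac43\kappa.$$

Since $\|Y_p\|\le\kappa\tau_p$, the ratio of norm to residual is at most $\kappa/\beta$ at $Y_p$ and at most $\kappa+1$ at $Z_p$. Both numbers are smaller than $\frac43\kappa$. After rescaling $X_0$, we have a configuration of ratio $\kappa'$. By induction, every dimension $n\ge17$ has a configuration of ratio at least $4(4/3)^{(n-18)/2}$, which proves the second inequality of the theorem.

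It remains to estimate the length of the slow phase. For integers $0\le h\le\kappa^2/4$, Bernoulli's inequality gives

$$\tau_{\bar p-h}\ge(1-h\sin^2\omega)\tau_{\bar p}\ge\tau_{\bar p}/2>1.$$

The residuals at $Y_{\bar p-h}$ and $Z_{\bar p-h}$ are then at least $\beta\tau_{\bar p}/2>r(X_0)/2$. So halving the initial residual takes at least $2\lfloor\kappa^2/4\rfloor+2>\kappa^2/2$ steps. When the final dimension is $n\ge19$, the last extension starts from $\kappa\ge4(4/3)^{(n-20)/2}$, and $\kappa^2/2\ge8(4/3)^{n-20}>(4/3)^{n-13}$. □

This speed-up is caused by the selection technique. To see this, we record a discrete form of the classical fact that the slope decreases along a convex gradient flow.

**Proposition 4.2.** *Let $\{x_k\}$ be generated by (1.3) with $0<\gamma\le1/L_0$. If $k\le l$ and $q(x_l)>0$, then*

$$1-\frac{q(x_{l+1})}{q(x_l)}\le2\Big(1-\frac{q(x_{k+1})}{q(x_k)}\Big).$$

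*Proof.* Write $q(x)=\frac12\operatorname{dist}(Ex,W)^2$. Here $E$ stacks the blocks $\sqrt{\alpha_i}I$ and $\sqrt{\beta_j}A$, and $W$ is the product of the sets $\sqrt{\alpha_i}C_i$ and $\sqrt{\beta_j}Q_j$. Thus $\|E\|^2=L_0$. For $h\le l$, put

$$f_h=\operatorname{dist}(Ex_h,W)>0,\quad\nu_h=(Ex_h-P_WEx_h)/f_h,\quad g_h=E^T\nu_h.$$

Then $x_{h+1}=x_h-\gamma f_hg_h$, and $\nu_h$ is a unit normal to $W$ at $Ex_h-f_h\nu_h$. For $h<l$, monotonicity of the normal cone gives

$$-\gamma f_h\langle g_{h+1}-g_h,g_h\rangle\ge\frac{f_h+f_{h+1}}2\|\nu_{h+1}-\nu_h\|^2\ge\frac{\gamma f_h}2\|g_{h+1}-g_h\|^2.$$

Hence $\|g_{h+1}\|\le\|g_h\|$. The descent lemma and the convexity of $q$ give

$$\gamma\|g_h\|^2\le1-\frac{q(x_{h+1})}{q(x_h)}\le2\gamma\|g_h\|^2,$$

and the claim follows. □

### 4.2 Example 2

We prove Theorem 3.6(2) with a half-plane and an epigraph. This is a standard test configuration for projection methods [4], and the construction parallels [17, Lemma 2.7].

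Let $\Phi$ be admissible, and put $\phi_p=\Phi(2^{-p-1})-\Phi(2^{-p})$. After multiplying $\Phi$ by a constant, we have $1\le\phi_0\le\phi_1\le\cdots$. Integrability of $\sqrt\Phi$ makes the numbers

$$\xi_p=\sum_{p'\ge p}2^{1-p'}\sqrt{\phi_{p'}}$$

finite. Let $I_p=(\xi_{p+1},\xi_p]$ and $\sigma_p=1/(4\sqrt{\phi_p})$. Let $\varphi$ be the continuous function that vanishes on $(-\infty,0]$, has slope $\sigma_p$ on $I_p$, and has slope $\sigma_0$ beyond $\xi_0$. It is convex and $\frac14$-Lipschitz, and $\varphi(\xi_p)=2^{-p}$. Take $s=t=1$ and

$$C_1=\{(\xi,y):y\le0\},\qquad Q_1=\{(\xi,y):y\ge\varphi(\xi)\},\qquad x_0=(\xi_0,0).$$

This problem is consistent, since $0\in S$.

Let $\xi\in I_p$. The projection of $(\xi,0)$ onto $Q_1$ is $(\xi',\varphi(\xi'))$, where $\xi-\xi'=\sigma\varphi(\xi')$ for some $\sigma\in\partial\varphi(\xi')$. Hence $\varphi(\xi')\le\varphi(\xi)\le\frac{17}{16}\varphi(\xi')$. It follows that $\xi_{p+2}<\xi'<\xi$, that $\sigma_{p+1}\le\sigma\le\sigma_p$, and that

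$$2^{-p-2}<\varphi(\xi')\le r(\xi,0)\le2^{-p}.\tag{4.3}$$

The next iterate is $(\xi-\gamma\sigma\varphi(\xi'),0)$. So the step length lies between $\gamma\sigma_{p+1}2^{-p-2}$ and $\gamma\sigma_p2^{-p}$.

The upper bound is at most $2^{-p-1}\le|I_{p+1}|/2$. The run therefore enters every $I_p$ in its right half. Since $|I_p|=2^{1-p}\sqrt{\phi_p}$, the number $n_p$ of iterates over $I_p$ satisfies

$$4\phi_p/\gamma\le n_p\le1+32\phi_{p+1}/\gamma.$$

By (4.3),

$$T(2^{-p})\le n_0+\dots+n_{p-1}\le T(2^{-p-1}).$$

The sums of the $\phi_p$ telescope, so $T\simeq\Phi$. Since every $n_p\ge1$, we also have $T\simeq T+\log(1/\varepsilon)$. This completes the proof of Theorem 3.6. □

## 5 Conclusion

On a consistent problem in $\mathbb R^n$, the selection technique allows a run to recover from a slow phase. For fixed $\gamma L\in(0,2)$, the largest possible gain is exponential in $n$, however many sets there are. Together with a square-root integrability condition, this determines the possible iteration counts in the sense of Theorem 3.6.

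We have not determined the base of the exponential. It is at least $4/3$, while the constant $K$ from our proof is very large and is not meant for numerical use. The results concern the residual (1.5). We make no corresponding claim for the stopping test of [12], whose two terms may partly cancel.
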